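# Branching Bandits and Klimov's Problem: The Complexity of Pairwise Priority Constraints

Claude

*Autonomous unpublished manuscript*

*Abstract*— **We study branching bandits and Klimov's problem under side constraints of the form "class $j$ is never taken into service while a class $i$ customer is present." Each such constraint sets to zero one variable of the linear program of Bertsimas, Paschalidis, and Tsitsiklis. For systems that are stable without the constraints, we determine the complexity of deciding whether some stable policy obeys a given list of them exactly. For Klimov's problem with $R$ classes, some of which may have no external arrivals, the question is EXPTIME-complete. Up to polynomial factors, it can be answered in time $2^{O(R)}$ but, for some $\epsilon>0$, not in time $2^{\epsilon R}$. For branching bandits with finitely supported offspring distributions, it is decidable but Ackermann-complete, so no algorithm has a primitive recursive running time. This holds even if each service creates at most two customers and the list contains at most one cycle. The lower bounds are unconditional.**

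## I. Introduction

Consider a single server who attends to $R$ classes of customers. In Klimov's problem [16], customers arrive in Poisson streams and, once served, either leave or change class at random. In the branching bandits problem of Weiss [21], a served customer is replaced by a random collection of new ones. In both models, a linear holding cost is minimized by ranking the classes and serving them in that order.

Suppose now that some priorities are prescribed in advance, one pair of classes at a time. For example, a machine may be forbidden to start one operation while parts of some other type are waiting. If these rules come from different sources, they need not fit into a single ranking. When they contain a cycle, the server must keep the classes on that cycle from ever being present together, since none of those customers could then be served. We ask whether this can be done.

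The question comes from the work of Bertsimas, Paschalidis, and Tsitsiklis [5]. Using the method of [4] and [17], they showed that the achievable mean queue lengths form a linear image of a polyhedron $Q^+$ with $O(R^2)$ variables and constraints. Linear side constraints on mean queue lengths can therefore be handled in polynomial time, by the same algorithm in both models. The variables of $Q^+$ stand for quantities $I_{ji}$, and $I_{ji}=0$ says exactly that class $i$ has priority over class $j$. Prescribed priorities thus look like the simplest side constraints that one could add.

However, the Appendix of [5] shows that some points of $Q^+$ are not achieved by any policy, using among other things a cycle of three priorities. One might hope to remove such points by adding constraints. We determine how hard it is to recognize the obstruction, and find that the answer is very different in the two models.

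We next describe the closest earlier work. Bertsimas and Niño-Mora [3] developed the polyhedral theory of branching bandits. Crosbie and Glazebrook [9] obtained index policies for certain models in which rewards depend on the other classes present. Brázdil and Kiefer [7] showed that, without priority constraints, the stabilizability of branching queueing networks can be tested in polynomial time.

On the negative side, Papadimitriou and Tsitsiklis [18] proved EXPTIME-completeness for the optimal control of closed networks with many servers. Gamarnik and Katz [12] proved that stability under a given priority policy is undecidable for networks with many servers and deterministic arrival and service times. Gold [14] proved NP-completeness of deadlock avoidance for a fixed finite set of processes. Our systems are open, have one server, and are stable under every nonidling policy. Their state space is infinite, so even decidability needs proof; general Petri nets with priorities can simulate counter machines [15].

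Our contributions are the following.

1) For branching bandits with finitely supported offspring distributions, we show that feasibility of a list of priorities is Ackermann-complete. The algorithm is the backward iteration used for well-structured systems and games [1], [11], which applies because stability makes our game monotone. The lower bound is a reduction from a theorem of Schnoebelen [20].

2) For Klimov's problem, we give an algorithm whose running time is singly exponential in the number of classes that have priority over some other class. It only has to consider one individual customer at a time, together with a set of arbitrarily long queues. Separating a few individuals from large crowds is an idea from population control [2], [13], where one action moves all individuals at once and there are no arrivals. Our proof uses limits of occupation measures, in the spirit of [6].

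3) We prove a matching lower bound for Klimov's problem, with one arrival stream and identical exponential service times.

4) We show that the linear program of [5] accepts every list that has no two directly opposed priorities. Our lower bounds also apply to the time needed to construct any linear program that accepts exactly the feasible lists.

Section II defines the problem, and Section III turns it into a game. Section IV treats branching bandits. Sections V and VI give the upper and lower bounds for Klimov's problem. Section VII returns to linear programming, and Section VIII discusses the scope of the results.

## II. Problem Formulation

We use the model of [5]. The classes form the set $\mathcal R=\{1,\dots,R\}$. Idling is represented by serving an extra class $0$, which is always available. Let $X_t\in\mathbb N^R$ be the vector of queue lengths after the $t$th service completion, and let $J_t$ be the class served next. Service is nonpreemptive, and

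$$X_{t+1}=X_t-e_{J_t}+d_t .$$

Here $e_j$ is the $j$th unit vector and $e_0=0$. Given the past and $J_t=j$, the vector $d_t$ is distributed as a fixed offspring vector $(N_{j1},\dots,N_{jR})$. We denote the support of that vector by $D_j$.

*Assumption A:* The matrix $\boldsymbol N=(E[N_{ji}])_{j,i\in\mathcal R}$ has spectral radius below one. The offspring numbers and the positive service times have finite moment generating functions near zero.

Under Assumption A, the traffic equations

$$\rho_i=\sum_{j=0}^R\rho_jE[N_{ji}]\quad(i\in\mathcal R),\qquad \sum_{j=0}^R\rho_j=1 \tag{1}$$

have a unique solution $\rho^+$ [5, Lemma 3.1].

*Assumption B:* All components of $\rho^+$ are positive. Equivalently, every class can be created, in one or more steps, starting from class $0$.

Both assumptions are those of [5], and they hold throughout. We let $w=(\boldsymbol I-\boldsymbol N)^{-1}\mathbf 1$, so that $w\ge\mathbf 1$ and

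$$\boldsymbol Nw=w-\mathbf 1. \tag{2}$$

A prime on a vector or matrix denotes transposition.

In Klimov's problem, class $i$ has Poisson arrivals of rate $\lambda_i\ge0$. A served class $j$ customer joins class $k$ with probability $p_{jk}$, where $k=0$ means departure. Idling ends at the next arrival. Let $\Lambda=\{i:\lambda_i>0\}$ and $\Sigma(j)=\{k:p_{jk}>0\}$. Any number of customers may arrive during a service, so

$$D_0=\{e_i:i\in\Lambda\},\qquad D_j=\{e_k+d:\ k\in\Sigma(j),\ d\in\mathbb N^R,\ \operatorname{supp}d\subset\Lambda\}\quad(j\ne0). \tag{3}$$

Policies may idle, randomize, and use the past. We call a policy *stable* if it admits a stationary version of $(X_t,J_t)$ with finite second moments. Every nonidling stationary Markovian policy is stable and has a unique stationary distribution [5, Section II]. For a stationary version, let

$$I_{ji}=E\big[X_{t,i}\,\mathbf 1\{J_t=j\}\big].$$

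*Definition 2.1:*

a) A *list* is a set of ordered pairs of distinct classes in $\mathcal R$. If $(i,j)$ is in the list, we write $i\succ j$ and say that $i$ *dominates* $j$.

b) A list is *feasible* if some stable policy has $I_{ji}=0$ whenever $i\succ j$.

c) A list is *antisymmetric* if it never contains both $i\succ j$ and $j\succ i$.

A list without directed cycles is feasible, because it extends to a ranking. A list with cycles may also be feasible. For instance, take $1\succ2\succ3\succ1$. If an idle period ends with the arrival of a random pair of these classes, and services create nothing, the list can be obeyed.

We let $\mathcal A$ be the set of classes that dominate some class, and $K=|\mathcal A|$. Thus $K$ is at most $R$, and at most the length of the list.

An instance consists of a model with rational data and a list. For branching bandits, the sets $D_j$ are finite and given explicitly. We write "poly" for a polynomial in the size of the instance.

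EXPTIME is the class of problems decidable in time $2^{\rm poly}$. Let Ack be the one-argument Ackermann function. A problem is *Ackermann-complete* if it is complete, under primitive recursive reductions, among problems decidable in time $\mathrm{Ack}(g(\text{size}))$ with $g$ primitive recursive. Such a problem cannot be decided in primitive recursive time [19].

## III. Characterization of the Feasible Lists

In this section we show that feasibility depends only on the sets $D_j$. With a view to Section V, we work with slightly more general systems.

For $F\subset C\subset\mathcal R$, the *subsystem* $(C,F)$ has state space $\mathbb N^C$. New customers of classes outside $C$ are discarded, and classes in $F$ may never be served. Within a subsystem, all vectors are restricted to $C$; in particular, $e_k=0$ for $k\notin C$.

*Definition 3.1:* Fix a subsystem $(C,F)$.

a) A class $j\in C\setminus F$ is *eligible* at $x$ if $x_j>0$ and no class present in $x$ dominates $j$.

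b) A set $Y$ of states is *invariant* if every nonzero $x\in Y$ has an eligible class $j$ with $x-e_j+D_j\subset Y$.

c) $W(C,F)$ is the union of all invariant sets, and is itself invariant. We write $W=W(\mathcal R,\emptyset)$.

d) A class $j$ is *safe* at $x$ if it is eligible and $x-e_j+D_j\subset W(C,F)$.

We write ${\downarrow}Y$ for the set of states that lie componentwise below some element of $Y$, and define ${\uparrow}Y$ similarly.

*Lemma 3.2:* In every subsystem, ${\downarrow}W(C,F)=W(C,F)$. If $j$ is safe at $y$, and $x\le y$ has $x_j>0$, then $j$ is safe at $x$.

*Proof:* Let $x\in{\downarrow}W(C,F)$ be nonzero. Among the states $y\in W(C,F)$ with $y\ge x$, choose one that minimizes $w'y$. Let $j$ be safe at $y$. By (2), some $d\in D_j$ has $w'd<w_j$. If $x_j=0$, the state $y-e_j+d$ would contradict the choice of $y$.

Hence $x_j>0$. Then $j$ is eligible at $x$, and $x-e_j+D_j\subset{\downarrow}W(C,F)$. Thus ${\downarrow}W(C,F)$ is invariant, which proves the first claim. The second follows from the first. ■

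*Theorem 3.3:* The following are equivalent.

a) The list is feasible.

b) $D_j\subset W$ for $j=0,\dots,R$.

c) For every $j\notin\mathcal A$, including $j=0$, the restriction of $D_j$ to $\mathcal A$ is contained in $W(\mathcal A,\emptyset)$.

d) $D_0\subset W$.

When they hold, the list is obeyed by a deterministic nonidling Markovian policy.

*Proof:* Assume a), and consider a stationary process that obeys the list. Let $\mathcal X$ be the support of $X_t$. If $\Pr(X_t=y,J_t=j)>0$, then $y-e_j+D_j\subset\mathcal X$; if also $j\ne0$, then $j$ is eligible at $y$.

Fix a nonzero $x\in{\downarrow}\mathcal X$, and let $G_t$ be the event $X_t\ge x$. Suppose that on $G_t$ the class $J_t$ is almost surely outside the support of $x$. Then $G_t\subset G_{t+1}$, and by stationarity the two events agree almost surely. Therefore $E[X_{t+1}\mid G_t]=E[X_t\mid G_t]$, so the numbers $\Pr(J_t=j\mid G_t)$ solve (1). By Assumption B they are all positive, a contradiction.

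Some class in the support of $x$ is thus served with positive probability at some state $y\ge x$. That class is eligible at $x$, and all its outcomes from $x$ lie in ${\downarrow}\mathcal X$. Hence ${\downarrow}\mathcal X$ is invariant. Since every class $j$ is served at some state, we get $D_j\subset{\downarrow}\mathcal X\subset W$, which is b).

Assume b). By Lemma 3.2, the states of $W$ supported on $\mathcal A$ form an invariant set of $(\mathcal A,\emptyset)$, and this set contains the restriction of every $D_j$. This gives c).

Assume c), and consider the states $x$ whose restriction to $\mathcal A$ lies in $W(\mathcal A,\emptyset)$. If the restriction is nonzero, serve a class that is safe for it. If it is zero, every class present is eligible, and c) applies to its outcomes. These states therefore form an invariant set containing $D_0$, which gives d).

Assume d). Serve a fixed safe class at each nonzero state of $W$, serve any class present at states outside $W$, and idle only at $0$. This policy is stable. By (2) it reaches $0$ from every state, so its stationary distribution is carried by the states reachable from $0$. These all lie in $W$, which gives a). ■

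Two consequences will be used repeatedly. First, suppose that some rule, possibly depending on the past, names an eligible class at every step from any state of $D_0$ until the system empties, whatever the offspring. The states that it can visit form an invariant set, so the list is feasible.

Second, no state of $W$ contains all the classes of a directed cycle. Otherwise, by Lemma 3.2, $W$ would contain a state with just those classes, at which nothing is eligible.

In particular, if every $\lambda_i$ is positive in Klimov's problem, then (3) and Theorem 3.3-b) show that only acyclic lists are feasible. The interesting case is that of a network, in which some classes are reached only by feedback.

## IV. Branching Bandits with Priority Constraints

We first give an algorithm. We use the following quantitative form of Dickson's lemma [10], [19]. There is a primitive recursive function $g$ with the following property. If $u_1,\dots,u_\ell\in\mathbb N^K$ satisfy $\|u_k\|_\infty\le k$, and $u_k\not\le u_l$ whenever $k<l$, then $\ell\le\mathrm{Ack}(g(K))$.

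*Theorem 4.1:* For branching bandits with finite sets $D_j$, feasibility can be decided in time $\mathrm{Ack}(h(K))\cdot\mathrm{poly}$, where $h$ is primitive recursive.

*Proof:* By Theorem 3.3-c), it suffices to compute $W(\mathcal A,\emptyset)$. In that subsystem, put $U_0=\emptyset$. Let $V_k$ be the set of nonzero states $x$ such that every eligible class $j$ has some $d\in D_j$ with $x-e_j+d\in U_k$. Put $U_{k+1}={\uparrow}V_k$.

The sets $U_k$ increase. By induction and Lemma 3.2, they are disjoint from $W(\mathcal A,\emptyset)$. If $U_{k+1}=U_k$, the complement of $U_k$ is invariant, and so it equals $W(\mathcal A,\emptyset)$.

We claim that the minimal elements of $U_k$ have entries at most $k$. Assume this for $k$, take $x\in V_k$, and truncate its entries at $k+1$. The eligible classes do not change. After one service, each truncated entry is still at least $k$, so an outcome that was in $U_k$ remains there. The truncated state is thus in $V_k$, which proves the claim.

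We can therefore compute $U_{k+1}$ from $U_k$ by examining $(k+2)^K$ states. Whenever $U_k\ne U_{k-1}$, choose a minimal element $u_k$ of $U_k$ outside $U_{k-1}$. For $k<l$, the inequality $u_k\le u_l$ would put $u_l$ in $U_k\subset U_{l-1}$, which is false. The iteration thus stops within $\mathrm{Ack}(g(K))+1$ rounds, and the time bound follows. ■

We turn to the lower bound. A *reset program* has counters $1,\dots,n$ and a finite directed graph of locations, with a start and a target. Each location carries at most one of the instructions $\mathrm{inc}(c)$, $\mathrm{dec}(c)$, and $\mathrm{reset}(c)$. These add one to counter $c$, subtract one from it, and set it to zero. A *run* is a path from the start along which the counters, initially zero, never become negative.

Deciding whether some run reaches the target is Ackermann-hard [19], [20]. We may assume that $n\ge2$ and that the target carries no instruction.

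*Theorem 4.2:* For branching bandits with finite sets $D_j$, feasibility is Ackermann-complete. This remains true if every service creates at most two customers and the list is antisymmetric with at most one directed cycle.

*Proof:* By Theorem 4.1, only hardness remains. We let the random offspring choose a path through a reset program. Reaching the target will complete a cycle, unless the server has caught the path decrementing an empty counter.

*Construction.* For each counter $c$ we introduce four classes: *units* $u_c$, *receipts* $r_c$, *sentinels* $s_c$, and *closers* $f_c$. We modify the program as follows.

- Before the start, insert new locations $\mathrm{put}(s_1),\dots,\mathrm{put}(s_n)$.
- Rename $\mathrm{inc}(c)$ as $\mathrm{put}(u_c)$.
- Split each $\mathrm{dec}(c)$ into $\mathrm{check}(c)$ followed by $\mathrm{take}(c)$.
- After the target, append $\mathrm{put}(f_1),\dots,\mathrm{put}(f_n)$ and a last location with no instruction.

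Every location is also a class, and a customer of such a class is a *control customer*. Idling creates one control customer at the first location.

Serving a location $q$ creates either nothing or one customer at a successor of $q$. In the second case, if $q$ carries $\mathrm{put}(k)$, it also creates one class $k$ customer. Serving a unit $u_c$ creates either nothing or one receipt $r_c$. Other services create nothing.

For each class in $\mathcal R$, give every nonzero outcome probability $1/(4R)$. Let all service times equal one. The row sums of $\boldsymbol N$ are then at most $1/2$, so Assumption A holds. Deleting the classes that can never be created gives Assumption B and does not affect what follows.

The list has three parts.

1) For each $c$, we have $r_c\succ u_c\succ s_c$.

2) We have the ring $s_1\succ f_1\succ s_2\succ\cdots\succ s_n\succ f_n\succ s_1$.

3) Every location dominates all units, sentinels, and closers, with these exceptions: $\mathrm{check}(c)$ does not dominate $s_c$, and $\mathrm{take}(c)$ and $\mathrm{reset}(c)$ do not dominate $u_c$. In addition, $\mathrm{take}(c)$ dominates $r_c$.

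Nothing dominates a location. The list is antisymmetric, and the ring is its only directed cycle.

*Suppose that no run reaches the target.* When the control customer is at $q$, the server does the following and then serves $q$.

- Unless $q$ is a take location, it first serves all receipts.
- At $\mathrm{reset}(c)$, it serves all units $u_c$, clearing each receipt as it appears.
- At $\mathrm{check}(c)$, it serves $s_c$ if no unit $u_c$ is present.
- At $\mathrm{take}(c)$, it serves one unit $u_c$.

Once a sentinel has been served, or the control customer has disappeared, it switches to serving arbitrary eligible classes.

Before the switch, all prescribed services are eligible. In particular, at $\mathrm{take}(c)$ a unit $u_c$ is present and no receipt is, because of the preceding check. Also, the path followed is a run whose counter values are the numbers of units. No closer is therefore created before the switch.

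After the switch, either a sentinel is missing for the rest of the busy period, or no closer can be created. The ring is never complete, so every nonzero state visited has an eligible class. The list is feasible.

*Suppose that some run reaches the target,* and assume that the list is feasible. Extend the run through the added locations. With each of its steps, associate the state consisting of the control customer, units equal to the counter values, and the sentinels and closers created so far. The first such state is in $D_0\subset W$. We show by induction that all of them are in $W$.

At a put location, or one without an instruction, only the control customer is eligible. The same is true at $\mathrm{check}(c)$, since a unit $u_c$ is present. In these cases every outcome of serving the control customer is in $W$.

At $\mathrm{reset}(c)$, first delete all units $u_c$, using Lemma 3.2. Then only the control customer is eligible.

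At $\mathrm{take}(c)$, either the control customer or $u_c$ is safe. In the second case, consider the outcome in which a receipt appears; there, only the control customer is eligible. In both cases, $W$ contains a state with the control customer at the next location and at most one unit removed. Lemma 3.2 then gives the required state.

The last state contains the whole ring, a contradiction. Thus the list is feasible exactly when no run reaches the target. ■

## V. An Exponential Time Algorithm for Klimov's Problem

The preceding construction relies on a control customer who creates exactly one unit while remaining in the system. In Klimov's problem, additional customers come only from outside, and they come in arbitrary numbers. We now show that exact counts can then be ignored.

Fix a subsystem $(C,F)$. For $S\subset\mathcal R$ and $a\in\{0,\dots,R\}$, define the *block*

$$[S,a]=\{x\in\mathbb N^C:\ x_i\le\delta_{ia}\text{ for all }i\in C\setminus S\},$$

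where $\delta$ is the Kronecker delta. A block allows arbitrary queues in the classes of $S$ and one more customer of class $a$. Every block has a unique *standard form*, with $S\subset C$ and $a\in(C\setminus S)\cup\{0\}$. We call a block *good* if it is contained in $W(C,F)$.

For nonempty $B\subset C$ and $a\in C\cup\{0\}$, let $\Gamma(B,a)$ be the following subsystem. Its classes are those of $C\setminus B$. Its forbidden classes are those that lie in $F$ or are dominated by a class in $B\cup\{a\}$. It describes what can be done while the classes of $B$, and one class $a$ customer, are kept waiting.

*Definition 5.1:* Let $\mathcal F$ be a family of blocks that contains every block included in one of its members. We call $\mathcal F$ *consistent* if each member $[S,a]\ne\{0\}$, in standard form, satisfies at least one of the following rules.

*Rule 1:* We have $a\ne0$ and $a\notin F$, no class in $S$ dominates $a$, and $[S\cup\Lambda,k]\in\mathcal F$ for every $k\in\Sigma(a)$.

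*Rule 2:* There are a class $j\in S\setminus F$ and a set $B$ with $S\subset B\subset C$ such that:

- $[B,a]\in\mathcal F$;
- no class in $B\cup\{a\}$ dominates $j$;
- for every $k\in\Sigma(j)$, the block $[\Lambda,k]$ is good in the subsystem $\Gamma(B,a)$.

Under Rule 1, the server serves the individual customer. Under Rule 2, it releases one customer from a long queue. It then works until that customer and all subsequent arrivals have left or joined $B$. Rule 2 refers only to subsystems with fewer classes.

*Lemma 5.2:* Every member of a consistent family is good.

*Proof:* Let $U$ be the union of the members of $\mathcal F$. Let $Y$ consist of $U$ together with all states $x+y$ such that

$$B\ne\emptyset,\qquad [B,a]\in\mathcal F,\qquad x\in[B,a],\qquad y\in W(\Gamma(B,a)). \tag{4}$$

Here $y$ is extended by zero on $B$. We show that $Y$ is invariant.

Consider first a state of the form (4) with $y\ne0$. Let $\ell$ be safe at $y$ in $\Gamma(B,a)$. Since $x$ is supported on $B\cup\{a\}$, the class $\ell$ is eligible at $x+y$. Given $d\in D_\ell$, add its components in $B$ to $x$ and its other components to $y-e_\ell$. The result again has the form (4).

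Every other nonzero state of $Y$ lies in $U$. Let $x$ be such a state. By passing to a smaller block, we find a member $[S,a]$ of $\mathcal F$, in standard form, that contains $x$ and in which all classes of $S$, and $a$ if $a\ne0$, are present in $x$.

If Rule 1 holds, then $a$ is eligible at $x$. By (3), every outcome of serving it lies in some $[S\cup\Lambda,k]$ with $k\in\Sigma(a)$, and hence in $U$.

If Rule 2 holds, then $j$ is eligible at $x$. Given $d\in D_j$, adding its components in $B$ to $x-e_j$ gives a state of $[B,a]$. Its other components form a state in some block $[\Lambda,k]$ of $\Gamma(B,a)$ with $k\in\Sigma(j)$, and that block is good. The outcome therefore has the form (4). ■

The converse is the main step.

*Lemma 5.3:* The family of all good blocks is consistent.

*Proof:* A block included in a good block is good. Let $[S,a]\ne\{0\}$ be a good block in standard form, and put

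$$x^M=M\sum_{i\in S}e_i+e_a,\qquad M=1,2,\dots$$

If $a\ne0$ and $a$ is safe at every $x^M$, then Rule 1 follows from (3) and Lemma 3.2. This covers the case $S=\emptyset$.

We may thus assume that $S\ne\emptyset$ and that, if $a\ne0$, the class $a$ is not safe at some $x^{M_0}$. By Lemma 3.2, it is then not safe at any state above $x^{M_0}$. If $a=0$, put $M_0=1$. We verify Rule 2 in three steps.

*Step 1: A stationary limit.* Fix a safe class at each nonzero state of $W(C,F)$. For $M\ge M_0$, run the resulting policy in the subsystem from $x^{2M}$, with the true offspring distributions. Stop at the first time $\tau$ at which some queue in $S$ has length $M$.

By (2), $w'X_t$ decreases by at least one in conditional expectation at every service. Hence

$$M\le E[\tau]\le w'x^{2M}\le3M\,w'\mathbf 1. \tag{5}$$

At least $M$ of the services before $\tau$ are of classes in $S$. Moreover, $X_t\ge x^M$ for all $t<\tau$. Indeed, the queues in $S$ exceed $M$, and if $a\neq0$, class $a$ is never served at a state above $x^{M_0}$.

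Define the probability measure

$$\mu_M(x,j)=\frac1{E[\tau]}\,E\Big[\sum_{t<\tau}\mathbf 1\{X_t=x,\ J_t=j\}\Big].$$

Let $\bar{\mathbb N}=\mathbb N\cup\{\infty\}$ be the one-point compactification of $\mathbb N$. The space $\bar{\mathbb N}^C\times C$ is compact, metrizable, and countable. Along a subsequence, $\mu_M$ converges weakly to a probability measure $\mu$.

Eligibility is defined as before for states with infinite entries. The conditions $x_i=0$ and $x_i\ge m$, for finite $m$, define sets that are both open and closed. It follows that every pair $(x,j)$ with $\mu(x,j)>0$ has these properties:

- $j$ is eligible at $x$;
- $x_i=\infty$ for all $i\in S$, and $x_a\ge1$ if $a\ne0$;
- $x$ lies in the closure of $W(C,F)$.

By (5), the pairs with $j\in S$ have total mass at least $1/(3w'\mathbf 1)$.

For a continuous function $\phi$ on $\bar{\mathbb N}^C$, let $T\phi(x,j)$ be the expected value of $\phi$ after serving $j$ at $x$. By dominated convergence, $T\phi$ is continuous on the closed set of eligible pairs. We have

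$$\int\big(T\phi(x,j)-\phi(x)\big)\,d\mu_M=\frac{E[\phi(X_\tau)]-\phi(x^{2M})}{E[\tau]}\longrightarrow0 .$$

The same integral under $\mu$ is therefore zero.

Consider the Markov chain that, at $x$, serves $j$ with probability $\mu(j\mid x)$. We have shown that the state marginal of $\mu$ is an invariant probability for this chain. Every state of positive mass is thus recurrent.

Choose $(x^\circ,j)$ with $j\in S$ and $\mu(x^\circ,j)>0$. Let $\mathcal G$ be the closed communicating class of $x^\circ$. A transition does not change which entries are infinite, so all states of $\mathcal G$ have the same set $B\supset S$ of infinite entries.

*Step 2: An invariant set of $\Gamma(B,a)$.* For $i\in C\setminus B$, let $m_i=\min_{x\in\mathcal G}x_i$. For $x\in\mathcal G$, write $\hat x=(x_i-m_i)_{i\in C\setminus B}$. We claim that

$$Y={\downarrow}\{\hat x:x\in\mathcal G\}$$

is invariant in $\Gamma(B,a)$.

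Take a nonzero $y\in Y$, a state $x\in\mathcal G$ with $y\le\hat x$, and a class $i$ with $y_i>0$. Since $\mathcal G$ communicates, there is a path of the chain from $x$ to a state whose $i$th entry is $m_i$. The inequality $y\le\hat x$ must fail somewhere along this path. Let $v$ be the state just before its first failure, and let $\ell$ be the class served on that transition.

Only the served class can decrease. Hence $\ell\in C\setminus B$, and the failure occurs in coordinate $\ell$. The next state has $\ell$th entry at least $m_\ell$, so $y_\ell>0$.

The class $\ell$ is eligible at $v$. All classes of $B$, the class $a$ if $a\ne0$, and all classes in the support of $y$ are present in $v$. Thus $\ell$ is eligible at $y$ in $\Gamma(B,a)$.

Finally, $v-e_\ell+d\in\mathcal G$ for every $d\in D_\ell$, because $\mathcal G$ is closed. Since $y\le\hat v$, the restriction of $y-e_\ell+d$ to $C\setminus B$ lies in $Y$. This proves the claim.

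*Step 3: Verification of Rule 2.* The state $x^\circ$ is a limit of states of $W(C,F)$, is infinite on $B$, and has $x^\circ_a\ge1$ if $a\ne0$. By Lemma 3.2, the block $[B,a]$ is good.

Since $j$ is eligible at $x^\circ$, it is not in $F$ and is not dominated by a class in $B\cup\{a\}$.

Since $j\in B$, we have $x^\circ+d\in\mathcal G$ for every $d\in D_j$. The restriction of $d$ to $C\setminus B$ therefore lies in $Y$. By (3) and Step 2, the block $[\Lambda,k]$ is good in $\Gamma(B,a)$ for every $k\in\Sigma(j)$. ■

*Theorem 5.4:* For Klimov's problem, feasibility can be decided in time $2^{O(K)}\cdot\mathrm{poly}$.

*Proof:* We compute the good blocks of all subsystems $(C,F)$ with $C\subset\mathcal A$, in order of increasing $|C|$. For a given subsystem, start with the family of all blocks. As long as some nonzero member satisfies neither rule, delete it together with every block that includes it. The subsystems needed for Rule 2 have already been treated.

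By Lemma 5.3, no good block is ever deleted. The final family is consistent, so by Lemma 5.2 it consists exactly of the good blocks.

There are $3^K$ subsystems, each with at most $(K+1)2^K$ blocks. Testing Rule 2 involves at most $K2^K$ choices of $(j,B)$. This gives the stated running time.

Finally, apply Theorem 3.3-c) and (3). The list is feasible exactly when the following blocks are good in $(\mathcal A,\emptyset)$: the blocks $[\emptyset,i]$ with $i\in\Lambda$, and the blocks $[\Lambda,k]$ with $k\in\Sigma(j)$ for some $j\in\mathcal R\setminus\mathcal A$. ■

## VI. A Matching Lower Bound for Klimov's Problem

We use a game as an intermediate step. A *register game* has Boolean registers, initially zero, and a finite directed graph of locations. The start $q_0$ has no instruction and no incoming edge, and every location is reachable from it. An opponent chooses a path from $q_0$, one step at a time. Each location other than $q_0$ carries one of the following instructions.

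- $\mathrm{set}(v,b)$: register $v$ takes the value $b$.
- $\mathrm{allow}(v)$: the player either sets $v$ to one or leaves it unchanged.
- $\mathrm{test}(v_1,b_1;v_2,b_2;v_3,b_3)$, with three distinct registers: the game ends, and the player loses if $v_i=b_i$ for $i=1,2,3$.

The player wins by never losing.

Chandra, Kozen, and Stockmeyer [8] proved that, for $s(n)\ge\log n$, deterministic time $2^{O(s(n))}$ equals alternating space $O(s(n))$. We need the following routine consequence.

*Lemma 6.1:* Suppose that a language is decidable in time $2^{O(s(n))}$, where $s(n)\ge n$ is a polynomial. From a word of length $n$, one can construct in polynomial time a register game with $O(s(n))$ registers and locations, which the player can win exactly when the word is in the language.

*Proof:* Take an alternating one-tape machine for the language that uses space $O(s)$ and has two choices at each step. By adding a clock, we may assume that all its computations halt. Regard an accepting configuration as its own successor.

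For configurations $\alpha,\beta$ and a bit $u$, consider this condition: $\beta$ is a nonrejecting successor of $\alpha$, and is the successor selected by $u$ if $\alpha$ is universal. The condition has a Boolean circuit of size $O(s)$. It can therefore be expressed, with $O(s)$ existentially quantified auxiliary bits, by $O(s)$ clauses on three distinct variables each.

The game has two banks of registers for configurations, and registers for $u$ and the auxiliary bits. It first writes the initial configuration into one bank. In each round, the opponent sets $u$. The player then writes the other bank and the auxiliary bits, each by $\mathrm{set}(v,0)$ followed by $\mathrm{allow}(v)$. The opponent then either tests whether a clause of its choice is false, or starts another round with the banks exchanged.

The player can avoid losing exactly when the machine accepts. ■

*Theorem 6.2:* For Klimov's problem, feasibility is EXPTIME-complete. There is an $\epsilon>0$ such that no algorithm decides it in time $2^{\epsilon R}\cdot\mathrm{poly}$. Both statements hold for antisymmetric lists, a single arrival stream, and exponential service times of mean one.

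*Proof:* By Theorem 5.4, the problem is in EXPTIME. We reduce register games to it.

*Construction.* The classes are:

- an entry class $\mathsf{in}$ and a waiting class $\mathsf{wait}$;
- two *register classes* $v^0,v^1$ for each register $v$;
- one class for each location;
- for each test location $q$, an extra class $q^*$ and three *probes* $\pi_{q1},\pi_{q2},\pi_{q3}$.

A customer in a location class or a class $q^*$ is a *control customer*. External arrivals enter $\mathsf{in}$. The possible routes are

$$\mathsf{in}\to\mathsf{wait}\to q_0,\qquad \mathsf{in}\to v^0,\qquad v^0\to v^1,\qquad v^1\to v^0,$$

together with the edges of the game. For each test $q$ with data $(v_i,b_i)$, we add the routes $q\to q^*$ and $v_i^{b_i}\to\pi_{qi}$ for $i=1,2,3$.

Each route has probability $1/(2R)$, and a customer who takes none of them departs. The arrival rate is $1/4$. The row sums of $\boldsymbol N$ are then at most $3/4$, and every class is reachable. Assumptions A and B hold.

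The list is as follows.

1) We have $\mathsf{in}\succ q_0$, and $q_0$ dominates all register classes.

2) If $q$ carries $\mathrm{set}(v,b)$, then $v^{1-b}\succ q$, and $q$ dominates all other register classes.

3) If $q$ carries $\mathrm{allow}(v)$, then $q$ dominates all register classes except $v^0$.

4) If $q$ is a test, then $v_i^{b_i}\succ q$ for $i=1,2,3$. The class $q$ dominates all other register classes and its own three probes. In addition,

$$q^*\succ\pi_{q1}\succ\pi_{q2}\succ\pi_{q3}\succ q^*. \tag{6}$$

This list is antisymmetric.

*Suppose that the player can win.* We describe a rule that keeps at most one control customer in the system.

When there is none, the server gives preference to probes, then to register classes, then to $\mathsf{in}$, and last to $\mathsf{wait}$. The probes of each test are served in the order $1,2,3$. All these services are eligible. A control customer can appear only when the register and probe classes are empty.

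When the control customer is at $q_0$, the server empties $\mathsf{in}$ and then serves $q_0$. It does not serve $\mathsf{in}$ or $\mathsf{wait}$ again until that customer has left.

The server treats the route of the control customer as the opponent's path, and follows the winning strategy. It maintains the following property whenever the control customer enters a location. No probes are present, and all customers of register $v$ are in class $v^{\alpha(v)}$, where $\alpha$ is the current valuation in the game.

At $\mathrm{set}(v,b)$, the server empties $v^{1-b}$, clears any probes that result, and serves the control customer. At $\mathrm{allow}(v)$, it does the same with $b=1$ if the strategy sets $v$ to one. Otherwise it serves the control customer at once. These services are eligible and preserve the property.

At a test $q$, the server empties the three classes $v_i^{b_i}$ and then serves $q$. Since the player does not lose, one of those classes was empty from the outset, and its probe $\pi_{qi}$ remains empty. If the control customer moves to $q^*$, the cycle (6) is therefore incomplete. No class present outside this cycle dominates a class on it. The server serves eligible classes on the cycle until the control customer has left.

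The rule always names an eligible class, so the list is feasible.

*Suppose that the list is feasible.* Let $n$ be the number of registers. For a location $q$ and a valuation $\alpha$, put

$$x(q,\alpha)=e_q+\sum_v e_{v^{\alpha(v)}}.$$

By Theorem 3.3-b), applied to $\mathsf{wait}$, we have $e_{q_0}+n\,e_{\mathsf{in}}\in W$. From here on, consider only outcomes with no external arrivals. Until $\mathsf{in}$ is empty, it is the only eligible class. Routing its $n$ customers to the $n$ classes $v^0$ shows that $x(q_0,0)\in W$.

We claim that the player can keep $x(q,\alpha)$ in $W$ throughout the game. At $q_0$, only the control customer is eligible, so every move of the opponent preserves membership.

At $\mathrm{set}(v,b)$ with $\alpha(v)\ne b$, only $v^{1-b}$ is eligible, and one outcome moves that customer to $v^b$. Once $\alpha(v)=b$, only the control customer is eligible. Again every move of the opponent preserves membership.

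At $\mathrm{allow}(v)$, the player leaves $v$ unchanged if the control customer is safe. Otherwise $v^0$ must be safe, and the player sets $v$ to one. The corresponding state is in $W$, and there only the control customer is eligible. This proves the claim.

Suppose that this strategy loses at a test $q$. In $x(q,\alpha)$, all three classes $v_i^{b_i}$ are then present. Until they are all empty, no other class is eligible. Whatever the order in which they are served, route each customer to its probe $\pi_{qi}$. Then only $q$ is eligible, and one outcome moves the control customer to $q^*$. This gives a state of $W$ containing the cycle (6), which is impossible. Hence the player wins.

*Conclusion.* Together with Lemma 6.1, the reduction proves EXPTIME-hardness. By the time hierarchy theorem, some language is decidable in time $O(2^{2n})$ but not in time $O(2^n)$. Applying the reduction to it with $s(n)=n$ gives instances of polynomial size with $R\le cn$, for a constant $c$. The second statement follows with $\epsilon=1/(2c)$. ■

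## VII. Consequences for Linear Programming Descriptions

The polyhedron $Q^+_{ni}$ of [5] contains the vector $I$ of every nonidling stable policy. Omitting the variables $z_{0i}$, which vanish, it consists of the nonnegative arrays $(z_{ji})_{j,i\in\mathcal R}$ such that, for all $r,s\in\mathcal R$,

$$\sum_{j=1}^R\Big(z_{jr}E[N_{js}-\delta_{js}]+z_{js}E[N_{jr}-\delta_{jr}]\Big)+\sum_{j=0}^R\rho_j^+E\big[(N_{jr}-\delta_{jr})(N_{js}-\delta_{js})\big]=0. \tag{7}$$

We say that a set of arrays *accepts* a list if it contains a point with $z_{ji}=0$ whenever $i\succ j$. The next result, proved in the Appendix, shows that (7) cannot detect any obstruction caused only by cycles of length three or more.

*Theorem 7.1:* Under Assumptions A and B, the polyhedron $Q^+_{ni}$ accepts every antisymmetric list.

Call a set *faithful* for a model if it accepts exactly the feasible lists. The achievable region for $I$ is faithful, but faithfulness asks for much less than a description of that region.

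*Corollary 7.2:* Consider an algorithm that, given a model, outputs a rational system of linear inequalities, possibly with additional variables, whose projection is faithful.

a) For Klimov's problem, there is an $\epsilon'>0$ such that no such algorithm runs in time $2^{\epsilon'R}\cdot\mathrm{poly}$.

b) For branching bandits with finite sets $D_j$, no such algorithm runs in primitive recursive time.

*Proof:* Given a list, append the equations $z_{ji}=0$ to the output and solve the resulting linear program. This decides feasibility in time polynomial in the instance size and the algorithm's running time. Now apply Theorems 6.2 and 4.2. ■

## VIII. Concluding Remarks

Side constraints on mean queue lengths are equally easy for branching bandits and for Klimov's problem. Pairwise priority constraints separate the two models: feasibility is EXPTIME-complete when customers only change class, and Ackermann-complete when a customer can split in two. In both models, Theorems 4.1 and 5.4 give polynomial time algorithms when the number of constraints is fixed.

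Our results concern exact compliance. In the hard instances, the event that forces a violation can be very rare, and we prove no lower bound for a version that tolerates a prescribed rate of violations. We have also not addressed the minimization of a holding cost over the policies that obey a feasible list. Finally, Corollary 7.2 bounds the time needed to construct a faithful description, rather than the size of the smallest one.

## Appendix

We prove Theorem 7.1. Substitute $z_{jr}=Z_{jr}+\delta_{jr}\rho_r^+$ in (7). The equations become

$$Z+Z'=Z'\boldsymbol N+\boldsymbol N'Z+H, \tag{8}$$

where

$$H_{rs}=\sum_{j=0}^R\rho_j^+E[N_{jr}N_{js}]-\delta_{rs}\rho_r^+ .$$

The matrix $H$ is symmetric. It is also nonnegative, since (1) gives $H_{rr}=\sum_j\rho_j^+E[N_{jr}(N_{jr}-1)]$.

Given an antisymmetric list, set $\theta_{jr}=0$ if $r\succ j$, set $\theta_{jr}=1$ if $j\succ r$, and set $\theta_{jr}=1/2$ otherwise. For a symmetric matrix $Y$, let $Z(Y)$ have entries $\theta_{jr}Y_{jr}$. Then $Z(Y)+Z(Y)'=Y$. Define

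$$\Phi(Y)=Z(Y)'\boldsymbol N+\boldsymbol N'Z(Y).$$

This linear map preserves symmetry and nonnegativity.

By (2), there is a $\beta<1$ with $\boldsymbol Nw\le\beta w$. For symmetric nonnegative $Y$, we obtain

$$w'\Phi(Y)w=2\,(\boldsymbol Nw)'Z(Y)w\le2\beta\,w'Z(Y)w=\beta\,w'Yw .$$

Since $w$ is positive, the series $Y=\sum_{k\ge0}\Phi^k(H)$ converges, and its sum satisfies $Y=\Phi(Y)+H$. Thus $Z(Y)$ is a nonnegative solution of (8). The corresponding point $z$ belongs to $Q^+_{ni}$ and has $z_{ji}=0$ whenever $i\succ j$. ■

## References

[1] P. A. Abdulla, A. Bouajjani, and J. d'Orso, "Monotonic and downward closed games," *J. Logic Comput.*, vol. 18, pp. 153–169, 2008.

[2] N. Bertrand, M. Dewaskar, B. Genest, H. Gimbert, and A. A. Godbole, "Controlling a population," *Logical Methods Comput. Sci.*, vol. 15, no. 3, 2019.

[3] D. Bertsimas and J. Niño-Mora, "Conservation laws, extended polymatroids and multiarmed bandit problems; a polyhedral approach to indexable systems," *Math. Oper. Res.*, vol. 21, pp. 257–306, 1996.

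[4] D. Bertsimas, I. Ch. Paschalidis, and J. N. Tsitsiklis, "Optimization of multiclass queueing networks: Polyhedral and nonlinear characterizations of achievable performance," *Ann. Appl. Probab.*, vol. 4, pp. 43–75, 1994.

[5] D. Bertsimas, I. Ch. Paschalidis, and J. N. Tsitsiklis, "Branching bandits and Klimov's problem: Achievable region and side constraints," *IEEE Trans. Automat. Contr.*, vol. 40, pp. 2063–2075, 1995.

[6] V. S. Borkar, "A convex analytic approach to Markov decision processes," *Probab. Theory Related Fields*, vol. 78, pp. 583–602, 1988.

[7] T. Brázdil and S. Kiefer, "Stabilization of branching queueing networks," in *Proc. STACS*, 2012; arXiv:1112.1041.

[8] A. K. Chandra, D. C. Kozen, and L. J. Stockmeyer, "Alternation," *J. ACM*, vol. 28, pp. 114–133, 1981.

[9] J. H. Crosbie and K. D. Glazebrook, "Index policies and a novel performance space structure for a class of generalised branching bandit problems," *Math. Oper. Res.*, vol. 25, pp. 281–297, 2000.

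[10] D. Figueira, S. Figueira, S. Schmitz, and Ph. Schnoebelen, "Ackermannian and primitive-recursive bounds with Dickson's lemma," in *Proc. LICS*, 2011, pp. 269–278.

[11] A. Finkel and Ph. Schnoebelen, "Well-structured transition systems everywhere!" *Theoret. Comput. Sci.*, vol. 256, pp. 63–92, 2001.

[12] D. Gamarnik and D. Katz, "On deciding stability of multiclass queueing networks under buffer priority scheduling policies," *Ann. Appl. Probab.*, vol. 19, pp. 2008–2037, 2009.

[13] H. Gimbert, C. Mascle, and P. Totzke, "Optimally controlling a random population," arXiv preprint, 2024.

[14] E. M. Gold, "Deadlock prediction: Easy and difficult cases," *SIAM J. Comput.*, vol. 7, pp. 320–336, 1978.

[15] M. Hack, "Decidability questions for Petri nets," Ph.D. dissertation, MIT, Cambridge, MA, 1976.

[16] G. P. Klimov, "Time-sharing service systems I," *Theory Probab. Appl.*, vol. 19, no. 3, 1974.

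[17] S. Kumar and P. R. Kumar, "Performance bounds for queueing networks and scheduling policies," *IEEE Trans. Automat. Contr.*, vol. 39, pp. 1600–1611, 1994.

[18] C. H. Papadimitriou and J. N. Tsitsiklis, "The complexity of optimal queuing network control," *Math. Oper. Res.*, vol. 24, pp. 293–305, 1999.

[19] S. Schmitz, "Complexity hierarchies beyond elementary," *ACM Trans. Comput. Theory*, vol. 8, no. 1, 2016.

[20] Ph. Schnoebelen, "Revisiting Ackermann-hardness for lossy counter machines and reset Petri nets," in *Proc. MFCS*, 2010, pp. 616–628.

[21] G. Weiss, "Branching bandit processes," *Probab. Eng. Inform. Sci.*, vol. 2, pp. 269–278, 1988.
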